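\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}\newcommand{\G}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\mathsf{T}}\newcommand{\im}{\mathrm{i}}

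\title{Product rules, canonical forms and quadratic-bilinear lifting of structured nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physical models combine nonlinearities with derivatives, delays and memory terms. Structure-preserving model reduction lifts such models to quadratic-bilinear form and then projects them. In this paper, we study which exact transformations of this kind exist. We consider systems with finitely many signals whose linear parts have transfer functions of bounded type in a right half-plane. Two systems count as equivalent if all their symmetric transfer functions at the equilibrium agree.

We prove that the values of such functions at the partial sums of the input frequencies are linked only through the product rules for derivatives and delays. As a consequence, every such system splits into a linear memory part and a nonlinear core whose transfer functions involve only derivatives and delays. A minimal normalized splitting is unique up to linear filters, with no genericity assumption. The system has a quadratic-bilinear realization with some structure if and only if its minimal core has one with derivatives and delays alone. Descriptor and improper realizations are admitted throughout. A structure generated by real powers of the frequency and by delays allows the lifting of all nonlinearities defined by polynomial differential equations if and only if it contains a derivative of positive integer order. Finally, the generalized transfer functions of strictly proper delay-differential systems with symmetric quadratic term turn out to be the complete input-output invariants after a fractional time change of irrational order.
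\end{abstract}

\noindent\textbf{Novelty statement.}
We give one independence theorem for all transfer functions of bounded type and all Volterra levels. It yields a state-space isomorphism theorem for the memory part of a nonlinear system with any finite number of kernels and nonlinearities, as well as criteria for structure-preserving lifting.

\section{Introduction}

Models of physical processes are usually nonlinear, and their linear parts reflect effects such as inertia, transport and memory. An example is the Toda lattice with $\ell$ particles and a general damping law,
\begin{equation}\label{eqn:toda}
  M\ddot q + D\,h(\tfrac{\mathrm d}{\mathrm dt})q
  + \sum_{j=1}^{\ell} a_j\big(e^{k_j a_j^{\tr}q}-1\big) = e_1u,
  \qquad y = e_1^{\tr}q .
\end{equation}
Here, $M$ and $D$ are positive diagonal matrices, $k_j>0$, $a_j=e_j-e_{j+1}$ for $j<\ell$, and $a_\ell=e_\ell$. The choice $h(s)=s$ gives viscous damping, and $h(s)=s^\alpha$ describes a viscoelastic medium.

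Benner, Gugercin and Werner~\cite{BGW} reduce structured nonlinear models in two steps. The model is first lifted to a quadratic-bilinear system with the same structure. This system is then projected such that either its symmetric or its generalized transfer functions are interpolated. As in the linear theory~\cite{BG}, their framework admits arbitrary frequency-dependent coefficients. This generality raises three questions.
\begin{enumerate}
\item Lifting rests on the chain rule, which a general convolution operator does not obey. For which structures is it possible?
\item Projection is linear. How are two structured nonlinear systems with the same input-output behavior related, and can a nonlinear transformation give a smaller realization?
\item The generalized transfer functions have more arguments than the Volterra kernels. What do they say about input-output behavior?
\end{enumerate}

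So far, these questions have mostly been studied for differential equations. Liftings are constructed in~\cite{Gu,BIPK} for ordinary and in~\cite{OPK} for partial differential equations. Minimal realizations are unique up to similarity in the linear case~\cite{Kalman} and up to nonlinear coordinate changes in the analytic case~\cite{Sussmann}. The generalized transfer functions go back to~\cite{GA} and are used for structured polynomial systems in~\cite{GPB}. Tree expansions and exact reductions of first-order quadratic-bilinear systems are given in~\cite{Redmann}. For arbitrary linear parts, the closest result we know is due to Boyd and Chua~\cite{BC}. They show that two systems containing \emph{one} memoryless nonlinearity have the same input-output operator only if they differ by scalings, delays and loop transformations. With several nonlinearities, product rules create further equivalences. Such rules are derived for integral operators with separable kernels in~\cite{GGL}. A general theory has to know all of them.

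In this paper, we determine these rules for transfer functions of bounded type, a class that contains the Laplace transforms of all causal kernels of exponential growth. Theorem~\ref{thm:indep} shows that they all come from
\[
  \tfrac{\mathrm d}{\mathrm dt}(vw)=\dot vw+v\dot w
  \qquad\text{and}\qquad
  (vw)(t-\tau)=v(t-\tau)\,w(t-\tau).
\]
We use this to address the third question in Theorem~\ref{thm:gen} and Corollary~\ref{cor:gen}, the second in Theorem~\ref{thm:canon}, and the first in Theorem~\ref{thm:lift} and Corollary~\ref{cor:powers}. All results concern exact equality of transfer functions at an equilibrium. Theorem~\ref{thm:canon} classifies the memory part of a system and treats its delay-differential part as a single operator.

Two ingredients are classical. Relations between functions of $s_1$, $s_2$ and $s_1+s_2$ are addition theorems, as studied by Weierstrass and Painlev\'e and later in~\cite{Ritt,BK}. The passage from an addition theorem to an algebraic group in Section~\ref{sec:rules} belongs to this tradition. The linear algebra in Section~\ref{subsec:minimal} follows the pattern of Kalman's theorem and of the theory of tree series~\cite{BR}. The new element is the independence theorem in any number of variables, which connects the two.

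Section~\ref{sec:basics} fixes the setting, and Section~\ref{sec:rules} contains the independence theorem. We treat invariants and canonical forms in Section~\ref{sec:canon} and liftings in Section~\ref{sec:lift}. Section~\ref{sec:toda} returns to the Toda lattice, and Section~\ref{sec:concl} lists what remains open.

\section{Mathematical preliminaries}\label{sec:basics}

In this section, we describe structures as fields of transfer functions and systems as formal Volterra operators.

\subsection{Transfer functions and structures}

Let $\T$ be the field of functions of \emph{bounded type}, that is, of quotients of two bounded holomorphic functions on some half-plane $\operatorname{Re}s>a$. Functions that agree on a smaller half-plane are identified. This field is invariant under all translations $s\mapsto s+c$, $c\in\C$. It contains
\[
  \D=\C\big(e^{-\tau s}:\tau\in\R\big)\qquad\text{and}\qquad \E=\D(s).
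\]
We call the elements of $\E$ \emph{elementary}. They describe the linear systems that are built from derivatives and delays.

\begin{definition}
A \emph{structure} is a field $\F$ with $\C\subseteq\F\subseteq\T$. Let $\K$ be one of $\C$, $\D$ and $\E$. The structure $\F$ \emph{has base} $\K$ if $\K\subseteq\F$ and $\F$ is linearly disjoint from $\E$ over $\K$. This means that elements of $\F$ which are linearly independent over $\K$ remain so over $\E$.
\end{definition}

Every structure lies in $\T$, which has base $\E$. The smaller bases give sharper conclusions where they apply. They can often be recognized from the following fact. For fixed $0<\gamma<1$, the functions
\begin{equation}\label{eqn:growth}
  s^{\alpha}e^{-\tau s-\tau's^{\gamma}},\qquad (\alpha,\tau,\tau')\in\R^3,
\end{equation}
are linearly independent over $\C$, because their orders of growth for $s\to+\infty$ are distinct.

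We need two properties of a bounded holomorphic function $f\not\equiv0$ on $\operatorname{Re}s>a$; see~\cite[Ch.~II]{Garnett}. Its zeros satisfy the Blaschke condition, so they cannot come within a fixed distance of every large real number. Also, $\int_\R\log|f(\sigma+\im t)|(1+t^2)^{-1}\mathrm dt>-\infty$ for $\sigma>a$.

\begin{proposition}\label{prp:osc}
The functions $e^{\im\omega s}$, $\omega\in\R$, are linearly independent over $\T$. In particular, $e^{\lambda s}\in\T$ only for real $\lambda$.
\end{proposition}
\begin{proof}
Suppose that $\sum_jf_j(s)e^{\im\omega_js}=0$ with $\omega_1<\omega_2<\dots$ and $f_1\not\equiv0$. After clearing denominators, all $f_j$ are bounded. Then $f_1(\sigma+\im t)$ decays exponentially for $t\to+\infty$, and its logarithmic integral diverges.
\end{proof}

\subsection{Volterra operators}

Let $\cM_k$ be the field of functions that are meromorphic for large $\operatorname{Re}s_1,\dots,\operatorname{Re}s_k$. For a nonempty set $S\subseteq[k]=\{1,\dots,k\}$, write $s_S=\sum_{i\in S}s_i$. For $\K\in\{\C,\D,\E\}$, let $\K_k\subseteq\cM_k$ be the field generated by all $f(s_i)$ with $f\in\K$. It also contains all $f(s_S)$ with $f\in\K$. This is the frequency-domain form of the two product rules.

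We use the growing exponential approach~\cite{Rugh}. A \emph{signal} is a family $w=(w_S)$ of vectors over $\cM_k$, indexed by the nonempty $S\subseteq[k]$. It stands for $\sum_Sw_Se^{s_St}\prod_{i\in S}\varepsilon_i$ with $\varepsilon_i^2=0$. A \emph{Volterra operator} $\Phi$ is a sequence of $j$-linear maps $\Phi_j(\sigma_1,\dots,\sigma_j)$, $j\ge1$, with coefficients in $\cM_j$, which are symmetric under simultaneous permutations of frequencies and arguments. It acts by
\begin{equation}\label{eqn:action}
  \Phi(w)_S=\sum_{\{S_1,\dots,S_j\}}\Phi_j(s_{S_1},\dots,s_{S_j})[w_{S_1},\dots,w_{S_j}],
\end{equation}
where the sum runs over the partitions of $S$. A \emph{test input} has constant vectors $u_{\{i\}}=v_i$ and $u_S=0$ for $|S|>1$. For such an input, $\Phi(u)_{[k]}=\Phi_k(s_1,\dots,s_k)[v_1,\dots,v_k]$, so test inputs determine $\Phi$. The $k$-th \emph{symmetric transfer function} is $\Phi_k/k!$. No convergence is assumed.

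We call $\Phi$ a \emph{$\K$-operator} if each $\Phi_j$ has coefficients in $\K_j$. Such operators are closed under composition. The $\C$-operators are the \emph{static} maps, for which $\Phi_j$ is the $j$-th derivative at zero of a power series. A matrix $\cR$ over $\T$ acts as the linear \emph{filter} $(\cR w)_S=\cR(s_S)w_S$.

\subsection{Structured systems}

Following~\cite{BGW}, a \emph{quadratic-bilinear system with structure $\F$} is given by matrices $\cK,\cB,\cC,\cN$ over $\F$ with $\det\cK\not\equiv0$, and by a finite sum $\cH(\sigma_1,\sigma_2)=\sum h_i(\sigma_1)h_j(\sigma_2)H_{ij}$ with $h_i\in\F$. Descriptor and improper systems are included. The response to a test input is $y_S=\cC(s_S)x_S$, where $x_{\{i\}}=\cK(s_i)^{-1}\cB(s_i)v_i$ and, for $|S|>1$,
\begin{equation}\label{eqn:qb}
  \cK(s_S)x_S=\sum_{i\in S}\cN(s_{S\setminus i})(v_i\otimes x_{S\setminus i})
  +\sum_{\emptyset\ne T\subsetneq S}\cH(s_T,s_{S\setminus T})(x_T\otimes x_{S\setminus T}).
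\end{equation}
A Volterra operator is \emph{$\F$-liftable} if it is the input-output operator of such a system.

General nonlinear systems are written as
\begin{equation}\label{eqn:sys}
  x=\cR\,F(x,u),\qquad y=C(x,u),\qquad \cR\in\F^{n\times\nu}.
\end{equation}
Here, $F$ and $C$ are Volterra operators, and $F$ has no term that is linear in $x$. We call $(F,C)$ the \emph{core}. Since $F(x,u)_S$ involves $x_T$ only for $T\subsetneq S$, the solution is uniquely determined by recursion. For instance, a model $\cK x=F(x,u)$ has this form with $\cR=\cK^{-1}$. Two systems are \emph{equivalent} if they have the same input-output operator.

\begin{proposition}\label{prp:closure}
An operator is $\F$-liftable if and only if it has a realization~\eqref{eqn:sys} with static polynomial core. The $\F$-liftable operators include the filters over $\F$ and the polynomial maps that vanish at zero. They are closed under parallel connection, composition, and solving $w=\Phi(w,u)$ when $\Phi$ has no term linear in $w$.
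\end{proposition}
\begin{proof}
Given~\eqref{eqn:qb}, enlarge the family $h_i$ such that also $\cN=\sum h_iN_i$. Take the signals $h_ix$ and $y$ as states, and take $u$, $u\otimes h_ix$ and $h_ix\otimes h_jx$ as components of $F$. This gives~\eqref{eqn:sys}. Conversely, given a polynomial core, add a copy of $u$ to the state. Also add the monomials in $(x,u)$ up to the degree of the core, each defined as a product of two monomials of lower degree. The resulting matrix $\cK$ is triangular with unit diagonal.

For the closure properties, collect the equations of the connected systems as $z=\cR P(z,u)$ with a polynomial $P$. Let $P_1z$ be the part of $P$ that is linear in $z$. The matrix $I-\cR P_1$ is invertible. Indeed, it is block triangular with unit diagonal for parallel and series connections, and in the feedback case its Schur complement with respect to the internal states is the identity. Now replace $\cR$ by $(I-\cR P_1)^{-1}\cR$ and $P$ by $P-P_1z$.
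\end{proof}

\section{Product rules for transfer functions}\label{sec:rules}

In this section, we prove the result on which everything else rests. By~\eqref{eqn:action}, symmetric transfer functions are sums of products of univariate functions, evaluated at partial sums $s_S$. The following theorem decides when such a sum vanishes.

\begin{theorem}\label{thm:indep}
Let $b_0,\dots,b_q\in\T$ be linearly independent over $\E$, and let $k\ge1$. Then the products
\[
  \prod_{\emptyset\ne S\subseteq[k]}b_{a(S)}(s_S),
\]
one for each choice of indices $a(S)\in\{0,\dots,q\}$, are linearly independent over $\E_k$.
\end{theorem}

\begin{remark}
The assumption of bounded type cannot be dropped. The function $g(s)=e^{s^2}$ is not elementary, but
$g(s_1+s_2+s_3)g(s_1)g(s_2)g(s_3)=g(s_1+s_2)g(s_1+s_3)g(s_2+s_3)$.
\end{remark}

\subsection{Translation-invariant fields}

We use two facts about algebraic groups over $\C$. The first is Weil's theorem~\cite{Weil}. Let $X$ be an irreducible variety with a rational, commutative and associative law $\mu$ such that $(a,b)\mapsto(\mu(a,b),b)$ is birational. Then $(X,\mu)$ is birationally isomorphic to a connected commutative algebraic group. The second is the Barsotti--Chevalley theorem together with the structure of commutative linear groups~\cite{Milne}. It says that such a group is an extension of an abelian variety by a group $\C^a\times(\C^*)^b$.

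\begin{proposition}\label{prp:translation}
If a field $\G=\E(g_1,\dots,g_d)\subseteq\T$ is invariant under all translations, then $\G=\E$.
\end{proposition}
\begin{proof}
All elements of $\G$, including all translates, are meromorphic in one common half-plane. Hence they extend meromorphically to $\C$. Fix a nonconstant $g\in\G$.

\emph{Step 1: the exponentials needed to express $g(s+c)$ can be chosen independently of $c$.}
Let $A_m$ be the finite-dimensional space of polynomials of degree at most $m$ in $s,g_1,\dots,g_d$. For each $c\in\C$, there is an identity
\begin{equation}\label{eqn:rep}
  g(s+c)\sum_{i=1}^Np_i(s)e^{\tau_is}=\sum_{i=1}^Nq_i(s)e^{\tau_is},
  \qquad \sum_{i=1}^Np_i(s)e^{\tau_is}\not\equiv0,
\end{equation}
with $\tau_1=0$ and $p_i,q_i$ in some $A_m$. We admit complex $\tau_i$ and denote the least possible $N$ by $N(c)$.

Every identity with $N=N(c)$ has real exponents. To see this, group the terms by $\operatorname{Im}\tau_i$. By Proposition~\ref{prp:osc}, the equation holds for each group separately. Some group has $\sum p_ie^{\tau_is}\not\equiv0$. After division by one of its exponentials, this group is itself an identity~\eqref{eqn:rep}. By minimality it contains all $N$ terms, so $\operatorname{Im}\tau_i=\operatorname{Im}\tau_1=0$.

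For fixed $N$ and $m$, the parameters $(c,\tau,p,q)$ that satisfy~\eqref{eqn:rep} form an analytic subset of an open set in a finite-dimensional space. This subset is a countable union of connected complex manifolds. Choose a shortest identity for every $c$. By Baire's theorem, one of these countably many manifolds, say $Y$, contains the chosen identities for a set $\Omega$ of values $c$ that is dense in some disc $\Delta$.

The projection $\pi\colon Y\to\C$ onto $c$ is holomorphic and nonconstant, hence open. Therefore, $\pi^{-1}(\Omega\cap\Delta)$ is dense in the nonempty open set $\pi^{-1}(\Delta)$. All points of $Y$ over $\Omega$ are shortest identities. Thus the holomorphic functions $\tau_i$ are real on $\pi^{-1}(\Delta)$, and so they are constant on $Y$. We obtain a finite-dimensional space $U\subset\G$ such that $g(\cdot+c)$ is a quotient of two elements of $U$ for all $c$ in the open set $\pi(Y)$.

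\emph{Step 2: $g$ has a rational addition theorem.}
Let $H\subseteq\G$ be the field generated over $\C$ by the translates of $g$, and let $\varphi_1,\dots,\varphi_r$ be a basis of $U$. For $x\in\C$ outside the poles of the $\varphi_i$, consider the rows
\[
  \big(\varphi_i(x)g(x+\cdot),\ -\varphi_i(x)\big)_{i=1}^r\in H^{2r}.
\]
The determinant of any $2r$ of these rows vanishes on an open set by Step~1, and hence identically. Therefore, there are $a_i,b_i\in H$, not all zero, with
\begin{equation}\label{eqn:addition}
  g(x+y)\sum_i\varphi_i(x)a_i(y)=\sum_i\varphi_i(x)b_i(y).
\end{equation}
The sum on the left is not zero, since otherwise all $a_i$ and $b_i$ would vanish. Given $x_0\in\C$, compare the leading Laurent coefficients in $x-x_0$. This shows that $g(x_0+\cdot)$ is a quotient of two elements of $U'=\operatorname{span}\{a_i,b_i\}\subset H$. Hence $H$ is finitely generated.

Repeating the argument with $U'$ in place of $U$ gives~\eqref{eqn:addition} with $\varphi_i\in H$. Write $H_x$ for $\{f(x):f\in H\}$, and denote composite fields by juxtaposition. Then $g(x+y)\in H_xH_y$, and translation in $x$ gives $H_{x+y}\subseteq H_xH_y$.

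We also have $H_x\subseteq H_{x+y}H_y$. For $f\in H$, apply the last inclusion to $x=(x+y)+(-y)$. This gives
\[
  f(x)\sum_i\alpha_i\psi_i(y)=\sum_i\alpha_i'\psi_i(y),\qquad \alpha_i,\alpha_i'\in H_{x+y}H_y,
\]
where $\alpha_1\ne0$ and the meromorphic functions $\psi_i$ are linearly independent over $H$. Fixing a generic $x$ shows that the $\psi_i(y)$ remain independent over $H_xH_y$. Hence $f(x)=\alpha_1'/\alpha_1$.

\emph{Step 3: $H$ is the function field of a group.}
Let $\gamma$ be a tuple of generators of $H$, and let $X$ be the Zariski closure of its image. Then $H=\C(X)$ and $H_xH_y=\C(X\times X)$. By Step~2, $\gamma(x+y)=\mu(\gamma(x),\gamma(y))$ for a rational law $\mu$, and $(a,b)\mapsto(\mu(a,b),b)$ is birational. The law is commutative and associative because $\gamma$ has Zariski dense image. By Weil's theorem, we may assume that $X$ is a commutative algebraic group. The map $\gamma$ is holomorphic outside a discrete set, and its functional equation extends it to a holomorphic homomorphism $\C\to X$.

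\emph{Step 4: the group is linear.}
Suppose that $X$ has a nontrivial abelian variety $A$ as a quotient, and let $\bar\gamma\colon\C\to A$ be the induced homomorphism. A nonconstant rational function $\rho$ on $A$ gives a nonconstant $f=\rho\circ\bar\gamma\in H$. Choose $s_0$ such that $\rho$ is regular at $\bar\gamma(s_0)$. Since $A$ is compact, the real numbers $t$ with $\bar\gamma(t)$ in a given neighborhood of zero have bounded gaps. For a small neighborhood, $f(\cdot+t)$ is uniformly close to $f$ near $s_0$. By Rouch\'e's theorem, $f-f(s_0)$ then has a zero near every such point $s_0+t$. This contradicts the Blaschke condition.

Hence $X\cong\C^a\times(\C^*)^b$. Thus $H$ is generated by multiples of $s$ and by exponentials $e^{\lambda s}\in H$. The exponents are real by Proposition~\ref{prp:osc}, so $g\in\E$.
\end{proof}

\subsection{Proof of the independence theorem}

We recall fields of definition~\cite[Ch.~II, \S8]{Bourbaki}. Let $W$ be a vector space over $\E$, and let $J$ be a $\T$-subspace of $\T\otimes_\E W$. Then there is a smallest field $\G$ between $\E$ and $\T$ such that $J$ is spanned by vectors from $\G\otimes_\E W$.

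\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Write $\T_S=\{f(s_S):f\in\T\}$. We prove the following claim by induction on $j$.
\begin{quote}
For distinct sets $S_1,\dots,S_j$ and any $\E$-independent $b_a\in\T$, the functions $b_a(s_{S_1})$ are linearly independent over the field generated by $\E_k$ and $\T_{S_2},\dots,\T_{S_j}$.
\end{quote}
The theorem follows by removing the factors one at a time.

Let $L_i$ be the field generated by $\E_k$ and $\T_{S_2},\dots,\T_{S_i}$, so that $L_1=\E_k$. Each $L_i$ is invariant under the translations of $\C^k$. For $j=1$, fix all variables but one from $S_1$ at generic values. This turns a relation over $\E_k$ into a relation over $\E$, which proves the claim.

Now let $j>1$. Suppose that $\sum_a\eta_ab_a(s_{S_1})=0$ is a relation over $L_j$ with the fewest nonzero terms and with one coefficient equal to $1$. Let $\Gamma$ be the group of translations that fix $s_{S_1}$. Subtracting a $\Gamma$-translate from the relation gives a shorter one, which must be trivial. So all $\eta_a$ are $\Gamma$-invariant. By the case $j=1$, it suffices to show that every $\Gamma$-invariant $\eta\in L_i$ with $2\le i\le j$ lies in $L_{i-1}$.

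Apply the induction hypothesis to the $i-1$ sets $S_i,S_2,\dots,S_{i-1}$. It shows that the ring generated by $\T_{S_i}$ and $L_{i-1}$ is the tensor product $A=\T\otimes_\E L_{i-1}$, where $\E$ acts on $L_{i-1}$ through $s_{S_i}$. The quotient field of $A$ is $L_i$. Consider the nonzero $\T$-subspace
\[
  J=\{(p,q)\in A^2:p\eta=q\}
\]
and its smallest field of definition $\G$.

Write $\eta=q_0/p_0$ with $p_0,q_0\in\G_0\otimes_\E L_{i-1}$, where $\G_0$ is finitely generated over $\E$. The space $J$ is the kernel of $(p,q)\mapsto pq_0-qp_0$, so it is defined over $\G_0$. Hence $\G\subseteq\G_0$, and $\G$ is finitely generated over $\E$ as well.

A translation in $\Gamma$ that shifts $s_{S_i}$ by $c$ preserves $J$ and $L_{i-1}$. Therefore, the translate of $\G$ by $c$ is another field of definition and contains $\G$. Every $c\in\C$ occurs, because $s_{S_i}$ is not a multiple of $s_{S_1}$. Thus $\G$ is translation invariant, and $\G=\E$ by Proposition~\ref{prp:translation}. Consequently, $J$ contains a nonzero pair from $L_{i-1}^2$, and $\eta\in L_{i-1}$.
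\end{proof}

\section{Invariants and canonical forms of structured systems}\label{sec:canon}

In this section, we determine what the symmetric transfer functions reveal about the interior of a system. We begin with quadratic-bilinear systems and then turn to~\eqref{eqn:sys}.

\subsection{Generalized transfer functions}

We assume that the quadratic term is \emph{symmetric}, that is, $\cH(\sigma_1,\sigma_2)(v\otimes w)=\cH(\sigma_2,\sigma_1)(w\otimes v)$. This can be arranged without changing~\eqref{eqn:qb}. The generalized transfer functions of~\cite{BGW} are indexed by trees $\theta$, and every node has its own frequency variable. Let $\sigma,\sigma',\sigma''$ be the variables at the roots of $\theta,\theta',\theta''$. Then $G_\theta=\cC(\sigma)g_\theta$, where
\begin{gather*}
  g_{\mathrm B}=\cK(\sigma)^{-1}\cB(\sigma),\qquad
  g_{(\mathrm N,\theta')}=\cK(\sigma)^{-1}\cN(\sigma')(I\otimes g_{\theta'}),\\
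  g_{(\mathrm H,\theta',\theta'')}=\cK(\sigma)^{-1}\cH(\sigma',\sigma'')(g_{\theta'}\otimes g_{\theta''}).
\end{gather*}
The number of \emph{inputs} of $\theta$ is the number of its nodes of types B and N.

We call the system \emph{strictly proper} if the entries of all $G_\theta$ are finite sums of products, with one factor per node, of functions in $\F$ that tend to zero for $s\to+\infty$. This holds for the first-order, second-order and time-delay systems of~\cite{BGW} when the matrix in front of the highest derivative is invertible.

For these three classes, the $G_\theta$ are not input-output invariants. The system
\[
  \dot x_1=u,\qquad \dot x_2=x_1u,\qquad \dot x_3=x_1^2-2x_2,\qquad y=x_3
\]
has zero output, but $G_{(\mathrm H,\mathrm B,\mathrm B)}=1/(\sigma\sigma'\sigma'')$. The substitution $x_i=\dot q_i$ gives a second-order example. The cancellation comes from the product rule.

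\begin{theorem}\label{thm:gen}
Let $\F$ have base $\C$, and let $k\ge1$. Consider two strictly proper quadratic-bilinear systems with structure $\F$ and symmetric quadratic terms. Their $k$-th symmetric transfer functions agree if and only if their generalized transfer functions agree for all trees with $k$ inputs.
\end{theorem}
\begin{proof}
Expand the recursion~\eqref{eqn:qb} for $y_{[k]}$. Each term is described by the family $\cL$ of the sets $S$ for which it contains $\cK(s_S)^{-1}$. Ordered by inclusion, $\cL$ is a tree $\theta(\cL)$, in which nodes with zero, one and two children have types B, N and H. By the symmetry of $\cH$,
\[
  y_{[k]}=\sum_{\cL}2^{\#\mathrm H}\,G_{\theta(\cL)}\big((s_S)_{S\in\cL}\big)\,v_\cL .
\]
Here, $\#\mathrm H$ counts the nodes of type H, and $v_\cL$ is the Kronecker product of the $v_i$ in the order given by the tree. Up to exchanging subtrees, every tree with $k$ inputs occurs. This formula proves the ``if'' part.

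For the converse, choose a $\C$-basis $b_1,\dots,b_q$ for the span of the univariate factors that occur in the two systems at this level. These functions tend to zero. Hence $1,b_1,\dots,b_q$ are independent over $\C$, and thus over $\E$. By Theorem~\ref{thm:indep}, the products $\prod_{S\in\cL}b_{a(S)}(s_S)$ for distinct pairs $(\cL,a)$ are linearly independent. So $y_{[k]}$ determines all coefficients of every $G_{\theta(\cL)}v_\cL$. The vectors $v_i$ are arbitrary, which completes the proof.
\end{proof}

This gives the generalized transfer functions an input-output meaning also for the three classes above.

\begin{corollary}\label{cor:gen}
Let $\gamma\in(0,1)$ be irrational. Consider two strictly proper quadratic-bilinear systems with structure $\E$ and symmetric quadratic terms. They have the same generalized transfer functions if and only if they become equivalent when every frequency variable $s$ in their coefficients is replaced by $s^\gamma$.
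\end{corollary}
\begin{proof}
The field $\{f(s^\gamma):f\in\E\}$ lies in $\T$. It has base $\C$, because the functions $s^ie^{-\tau s}\cdot s^{\gamma j}e^{-\tau's^\gamma}$ with integers $i,j\ge0$ are linearly independent by~\eqref{eqn:growth}. The new systems are strictly proper, and their generalized transfer functions are $G_\theta(\sigma_1^\gamma,\sigma_2^\gamma,\dots)$. Now apply Theorem~\ref{thm:gen}.
\end{proof}

\subsection{Relations along trajectories}

For the rest of this section, $\F$ is a structure with base $\K$, and the cores of all systems~\eqref{eqn:sys} are $\K$-operators. The choice $\F=\T$, $\K=\E$ is always possible for static cores. It also allows the core to contain nonlinear delay-differential subsystems of any size.

Write
\begin{equation}\label{eqn:split}
  \cR=R_0+\sum_{a=1}^qb_aR_a,
\end{equation}
with matrices $R_a$ over $\K$ and with $1,b_1,\dots,b_q\in\F$ linearly independent over $\K$. For a test input, the \emph{free solution} $x^\circ$ is defined by the recursion
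\[
  x^\circ_S=\Big(R_0(s_S)+\sum_{a=1}^q\beta_{a,S}R_a(s_S)\Big)F(x^\circ,u)_S,
\]
where the $\beta_{a,S}$ are independent indeterminates.

\begin{proposition}\label{prp:free}
Let $\Phi$ be a $\K$-operator, and let $x$ be the solution of~\eqref{eqn:sys} for a test input $u$. Then $\Phi(x,u)_S=0$ if and only if $\Phi(x^\circ,u)_S=0$.
\end{proposition}
\begin{proof}
By induction, $x_T^\circ$ involves only the $\beta_{a,T'}$ with $T'\subseteq T$, and it has degree at most one in each block $(\beta_{a,T'})_a$. The parts of a partition are disjoint. Hence $\Phi(x^\circ,u)_S$ is a polynomial over $\K_k$ of degree at most one in each block. The substitution $\beta_{a,T}=b_a(s_T)$ turns it into $\Phi(x,u)_S$. It also turns distinct monomials into distinct products from Theorem~\ref{thm:indep}, with $b_0=1$.
\end{proof}

Fix a $\K$-subspace $\F_0$ with $\F=\K\oplus\F_0$. A system is \emph{normalized} if all entries of $\cR$ lie in $\F_0$. In this case, we take $b_a\in\F_0$ and $R_0=0$ in~\eqref{eqn:split}.

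A signal \emph{lies in} a subspace $\cX\subseteq\K^n$ if it has the form $V\xi$, where $V$ is a basis matrix of $\cX$ acting as a filter. Equivalently, the signal is annihilated by all rows over $\K$ that annihilate $\cX$.

\begin{definition}
Consider a normalized system and subspaces $\cX\subseteq\K^n$, $\cY\subseteq\K^\nu$ with $R_a\cY\subseteq\cX$ for all $a$.
\begin{enumerate}[label=(\alph*)]
\item The pair $(\cX,\cY)$ is \emph{invariant} if $F(x,u)$ lies in $\cY$ for all signals $x$ in $\cX$ and all $u$.
\item The pair is \emph{unobservable} if $F(x+z,u)-F(x,u)$ lies in $\cY$ and $C(x+z,u)=C(x,u)$ for all signals $z$ in $\cX$ and all $x,u$.
\end{enumerate}
The system is \emph{minimal} if $(\K^n,\K^\nu)$ is its only invariant pair and $(0,0)$ is its only unobservable pair.
\end{definition}

The trajectories of a lifted differential equation lie on a curved manifold. The next result shows that this cannot happen in a normalized system: all relations along its trajectories follow from linear ones.

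\begin{proposition}\label{prp:linear}
Every normalized system has an invariant pair $(\cX,\cY)$ with the following property. If a $\K$-operator $\Phi$ satisfies $\Phi(x,u)=0$ along the solutions for all test inputs, then $\Phi(x,u)=0$ for all signals $x$ in $\cX$ and all $u$.
\end{proposition}
\begin{proof}
Let $\cX$ be the common kernel of the rows $\mu$ over $\K$ with $\mu x=0$ along all these solutions. Likewise, let $\cY$ be the common kernel of the rows $\lambda$ with $\lambda F(x,u)=0$. By Proposition~\ref{prp:free}, we may use free solutions in both definitions. The vector $F(x^\circ,u)_S$ does not involve the block $(\beta_{a,S})_a$. Therefore, $\mu x^\circ=0$ implies $\mu R_aF(x^\circ,u)=0$ for every $a$, and so $R_a\cY\subseteq\cX$.

Let $\Phi$ be as in the statement. We may assume that it is scalar. Fix $j\ge1$ and $0\le l\le j$. Split $[k]$ into nonempty sets $S_1,\dots,S_l$ of arbitrary sizes and further indices $i_{l+1},\dots,i_j$. In the identity $\Phi(x^\circ,u)_{[k]}=0$, set $\beta_{a,T}=0$ unless $T$ is contained in one of $S_1,\dots,S_l$. Since $R_0=0$, this gives $x^\circ_T=0$ for all other $T$, and it leaves $x^\circ_{S_1},\dots,x^\circ_{S_l}$ unchanged. The block $(\beta_{a,S_r})_a$ now occurs only in $x^\circ_{S_r}$, which is linear in it. Extracting the part of degree one in each of these $l$ blocks gives
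\begin{equation}\label{eqn:cut}
  \Phi_j(s_{S_1},\dots,s_{S_l},s_{i_{l+1}},\dots,s_{i_j})
  \big[(x^\circ_{S_1},0),\dots,(x^\circ_{S_l},0),(0,v_{i_{l+1}}),\dots,(0,v_{i_j})\big]=0 .
\end{equation}

The arguments in~\eqref{eqn:cut} depend on disjoint sets of variables. Fix all frequencies and indeterminates that do not belong to $S_1$ at generic complex values. Then~\eqref{eqn:cut} reads $\mu(s_{S_1})x^\circ_{S_1}=0$ for a row $\mu$ over $\K$. This row depends neither on the size of $S_1$ nor on the input vectors in $S_1$. Hence $\mu x^\circ=0$ for all test inputs, and $\mu V=0$ for a basis matrix $V$ of $\cX$.

It follows that~\eqref{eqn:cut} remains true when $s_{S_1}$ is replaced by a free variable $\sigma_1$ and $x^\circ_{S_1}$ by any column of $V(\sigma_1)$. Repeat this for $S_2,\dots,S_l$. Since $j$ and $l$ were arbitrary, all multilinear terms of the operator $(\xi,u)\mapsto\Phi(V\xi,u)$ vanish.

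Finally, apply this to $\Phi=\lambda F$ for the rows $\lambda$ that define $\cY$. It shows that the pair is invariant.
\end{proof}

\subsection{Minimal realizations}\label{subsec:minimal}

\begin{theorem}\label{thm:canon}
Let $\F$ have base $\K$, and fix $\F_0$ as above. For systems~\eqref{eqn:sys} with $\cR$ over $\F$ whose cores are $\K$-operators, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Every system can be transformed into an equivalent minimal one by a loop shift and finitely many projections with matrices over $\K$.
\item Two minimal systems $(\cR,F,C)$ and $(\widetilde\cR,\widetilde F,\widetilde C)$ are equivalent if and only if there are invertible matrices $T$ and $U$ over $\K$ such that
\begin{equation}\label{eqn:iso}
  \widetilde\cR U=T\cR,\qquad \widetilde F(Tx,u)=UF(x,u),\qquad \widetilde C(Tx,u)=C(x,u)
\end{equation}
for all signals $x$ and $u$.
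\item Among all equivalent systems, a minimal one has the smallest $n$, the smallest $\nu$, and the smallest $\K$-span of $1$ and the entries of $\cR$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $\cR=R_0+\cR_1$ with $R_0$ over $\K$ and $\cR_1$ over $\F_0$. The equation $X=\xi+R_0F(X,u)$ defines a $\K$-operator $X(\xi,u)$ by recursion. The \emph{loop shift} replaces the system by
\[
  \xi=\cR_1F(X(\xi,u),u),\qquad y=C(X(\xi,u),u).
\]
This system is normalized. It is equivalent to the original one, which is solved by $x=X(\xi,u)$.

Now consider a normalized system. Given an invariant pair, take basis matrices $V,W$ of $\cX,\cY$ and left inverses $V^+,W^+$ over $\K$. Define
\[
  \widehat\cR=V^+\cR W,\qquad \widehat F(\xi,u)=W^+F(V\xi,u),\qquad \widehat C(\xi,u)=C(V\xi,u).
\]
If $\xi$ solves this system, then $V\xi$ solves the original one with the same output.

Given an unobservable pair, take surjective matrices $P,Q$ with kernels $\cX,\cY$ and right inverses $P^+,Q^+$. Define
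\[
  \widehat\cR=P\cR Q^+,\qquad \widehat F(\xi,u)=QF(P^+\xi,u),\qquad \widehat C(\xi,u)=C(P^+\xi,u).
\]
Here, $P\cR=\widehat\cR Q$, and $x-P^+Px$ lies in $\cX$. So if $x$ solves the original system, then $Px$ solves the new one with the same output.

Both projections preserve normalization. If the system is not minimal, one of them decreases $n+\nu$. The process therefore ends with a minimal system.

(b) Conditions~\eqref{eqn:iso} map solutions to solutions and preserve the output. Conversely, let the two systems be equivalent, and connect them in parallel with a common input. Apply Proposition~\ref{prp:linear} to $\Phi=C(x,u)-\widetilde C(\tilde x,u)$. We obtain an invariant pair
\[
  \cX\subseteq\K^n\times\K^{\tilde n},\qquad \cY\subseteq\K^\nu\times\K^{\tilde\nu}
\]
such that $C(x,u)=\widetilde C(\tilde x,u)$ whenever $(x,\tilde x)$ lies in $\cX$.

The projections of $\cX$ and $\cY$ onto their first factors form an invariant pair of the first system. By minimality, they equal $\K^n$ and $\K^\nu$. In particular, there is a matrix $T$ over $\K$ with $(x,Tx)\in\cX$ for all $x\in\K^n$.

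Let $\cX_0=\{z:(z,0)\in\cX\}$ and $\cY_0=\{f:(f,0)\in\cY\}$. Then $R_a\cY_0\subseteq\cX_0$. For any signal $x$ and any signal $z$ in $\cX_0$, both $(x,Tx)$ and $(x+z,Tx)$ lie in $\cX$. By subtraction, $F(x+z,u)-F(x,u)$ lies in $\cY_0$, and $C(x+z,u)=C(x,u)$. Thus $(\cX_0,\cY_0)$ is unobservable and hence zero.

The same arguments apply to the second factors. Therefore, $\cX$ and $\cY$ are the graphs of invertible matrices $T$ and $U$. The invariance of the pair and the equality of the outputs are exactly~\eqref{eqn:iso}.

(c) The transformations in (a) do not increase any of the three quantities, and~\eqref{eqn:iso} preserves them.
\end{proof}

For $\F=\T$, the theorem says that the input-output operator determines the memory kernels, the number of memory channels, and the nonlinear operator that connects them, up to elementary linear filters. No nonlinear transformation achieves fewer memory channels than the projections in part~(a).

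\section{Structure-preserving quadratic-bilinearization}\label{sec:lift}

In this section, we study when a system can be lifted within a given structure. The canonical form first removes the memory part from the problem.

\begin{corollary}\label{cor:descent}
Let $\F$ have base $\K$. The input-output operator of a minimal system is $\F$-liftable if and only if its core $(x,u)\mapsto(F(x,u),C(x,u))$ is $\K$-liftable. In particular, a $\K$-operator is $\F$-liftable if and only if it is $\K$-liftable.
\end{corollary}
\begin{proof}
The ``if'' part follows from Proposition~\ref{prp:closure}. Conversely, the same proposition gives an equivalent system with polynomial core, and this core is $\K$-liftable. By Theorem~\ref{thm:canon}, it can be transformed into $(F,C)$ by feedback and composition with filters over $\K$. These operations preserve $\K$-liftability. For the last statement, regard the operator as a minimal system with $n=\nu=0$.
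\end{proof}

For $\F=\T$, this shows that convolution operators, however chosen, do not help to lift a delay-differential system.

Call an analytic map $\varphi(v)$ with $\varphi(0)=0$ \emph{Noetherian} if its components belong to a finite tuple $z(v)$, $z(0)=0$, whose first partial derivatives are polynomials in $(v,z)$. This is the usual class of nonlinearities for lifting. It contains the maps built from exponential, trigonometric and rational functions that are regular at the expansion point. We say that $\F$ \emph{admits lifting} if every system~\eqref{eqn:sys} with $\cR$ over $\F$ and static Noetherian core is $\F$-liftable.

\begin{theorem}\label{thm:lift}
Let $\F$ be a structure.
\begin{enumerate}[label=(\alph*)]
\item If $\F$ contains a nonconstant polynomial in $s$, then $\F$ admits lifting.
\item If $s$ is transcendental over the composite field $\F\D$, then every $\F$-liftable static map is algebraic. In particular, $\F$ does not admit lifting.
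\item For every $\F$, an $\F$-liftable static function of one variable satisfies an algebraic differential equation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Proposition~\ref{prp:closure}, it suffices to lift a Noetherian tuple $z(v)$. Let $\pi\in\F$ be a polynomial of degree $p\ge1$. We may assume that $\pi(0)=0$. All Taylor coefficients $\partial^\mu z/\mu!$ are polynomials $P_\mu(v,z)$. For a small smooth function $v(t)$, write $z(t)=z(v(t))$. Taylor's formula gives
\[
  z(t')-z(t)-\sum_{1\le|\mu|\le p}P_\mu\big(v(t),z(t)\big)\big(v(t')-v(t)\big)^\mu=O(|t'-t|^{p+1}).
\]
Expand the powers, apply $\pi(\mathrm d/\mathrm dt')$, and set $t'=t$. The right-hand side and the terms without $t'$ disappear. What remains is an identity
\[
  \pi(\tfrac{\mathrm d}{\mathrm dt})(z-Z_1v)=\Psi(v,z),
\]
where $Z_1$ is the Jacobian of $z$ at zero. The operator $\Psi$ is composed of polynomials and the filter $\pi$, and all its terms have degree at least two.

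This is an identity of power series in $v$ and its derivatives, so it also holds for Volterra operators. Thus $z$ is the solution of the feedback equation $z=Z_1v+\pi^{-1}\Psi(v,z)$, and it is $\F$-liftable by Proposition~\ref{prp:closure}.

(b), (c) Let $\varphi(u)$ be a scalar static $\F$-liftable map with $m$ inputs, where $m=1$ in case~(c). In case~(b), the structure $\F\D$ has base $\D$. In case~(c), we use that $\T$ has base $\E$. By Corollary~\ref{cor:descent}, $\varphi$ is $\D$-liftable or $\E$-liftable, respectively. So it has a realization
\begin{equation}\label{eqn:diffsys}
  q(\delta)x=P(\delta)F(x,u),\qquad \varphi(u)=C(x,u),
\end{equation}
with $n$ states and polynomial core. Here, $q\ne0$ is a scalar polynomial and $P$ is a matrix polynomial, both of degree at most $e$ in $\delta=(\delta_1,\dots,\delta_d)$, $d\ge1$. The $\delta_i$ are delays $e^{-\tau_is}$ with rationally independent $\tau_i$, except that $\delta_d=s$ in case~(c).

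Let $B=\{0,\dots,N+e-1\}^d$ for a large integer $N$. The functions $\delta^b$, $b\in B$, are linearly independent. Choose generic points $\lambda_1,\dots,\lambda_{|B|}$. Then the matrix $(\delta^b(\lambda_l))$ is invertible, and $q(\delta(s))$ does not vanish at any nonempty sum of the $\lambda_l$, with repetitions allowed.

Take the input $u=\sum_l\varepsilon_le^{\lambda_lt}$, where the $\varepsilon_l$ are vectors of ordinary commuting indeterminates. The response at $t=0$ is a formal power series in $\varepsilon$ that satisfies~\eqref{eqn:diffsys}. Delays act on $\C[[\varepsilon]]$ as automorphisms, and $s$ acts as a derivation. The components of the $\delta^bu$, $b\in B$, form a system of linear coordinates. We estimate the transcendence degree $\kappa$ of the field generated over $\C$ by the components of $\delta^bx$ and $\delta^bu$, $b\in B$.

Apply $\delta^b$ to the state equation for $b\in\{0,\dots,N-1\}^d$. This gives $nN^d$ polynomial equations for these generators. Their linear parts are independent, because the polynomials $\delta^bq(\delta)$ are independent and $F$ has no term linear in $x$. So the equations define a variety that is smooth of codimension $nN^d$ at the origin. The generators have no constant terms. Hence the irreducible variety defined by all their relations passes through the origin, and
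\[
  \kappa\le(n+m)|B|-nN^d .
\]

On the other hand, the field contains $\delta^b\varphi(u)=\delta^bC(x,u)$ for all $b\in B$. Suppose that the conclusion fails. Then these $|B|$ series are algebraically independent over the field of the coordinates. In case~(b), they are copies $\varphi(\delta^bu)$ of one transcendental series in disjoint sets of variables. In case~(c), the chain rule shows that they generate the same extension as the series $\varphi^{(i)}(w)$, where $i<N+e$ and $w$ runs through the delayed copies of $u$. These are independent because $\varphi$ satisfies no algebraic differential equation. Hence $\kappa\ge(m+1)|B|$.

Together, the two bounds give $(N+e)^d\le n\big((N+e)^d-N^d\big)$, which is false for large $N$. The last assertion in~(b) follows because $e^u-1$ is Noetherian and not algebraic.
\end{proof}

For structures formed from integer-order derivatives, fractional derivatives and delays, the cases (a) and (b) are exhaustive.

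\begin{corollary}\label{cor:powers}
Let $\F$ be generated by powers $s^{\alpha_1},\dots,s^{\alpha_r}$ with real exponents and by any set of delays. Then $\F$ admits lifting if and only if some integer combination of the $\alpha_i$ is a positive integer.
\end{corollary}
\begin{proof}
If such a combination equals $p$, then $s^p\in\F$ and Theorem~\ref{thm:lift}(a) applies. Otherwise, the numbers $i+\alpha$, with $i$ an integer and $\alpha$ an integer combination of the exponents, determine $i$ and $\alpha$. By~\eqref{eqn:growth}, $s$ is then transcendental over $\F\D$, and Theorem~\ref{thm:lift}(b) applies.
\end{proof}

\section{Example: the Toda lattice with memory}\label{sec:toda}

We now apply the results to~\eqref{eqn:toda} and to its variant without inertia. Let $K=\sum_jk_ja_ja_j^{\tr}$. Both models have the form~\eqref{eqn:sys} with
\[
  \cR=(hD+\cK_0)^{-1},\qquad
  F(q,u)=e_1u-\sum_{j=1}^\ell a_j\big(e^{k_ja_j^{\tr}q}-1-k_ja_j^{\tr}q\big),\qquad
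  C(q,u)=e_1^{\tr}q,
\]
where $\cK_0=s^2M+K$ or $\cK_0=K$.

Assume that $\F$ has base $\K$, that $\cK_0$ has entries in $\K$, and that $h\in\F$ is transcendental over $\K$. Choose $\F_0$ such that it contains the strictly proper rational functions of $h$ over $\K$. Then the system is normalized, and we claim that it is minimal.

Expansion in powers of $1/h$ shows that the matrices $R_a$ have the same $\K$-span as the matrices $J^iD^{-1}$, $i\ge0$, where $J=D^{-1}\cK_0$. The matrix $J$ is tridiagonal with nonzero off-diagonal entries, so $e_1$ is a cyclic vector for $J$ and for $J^{\tr}$. The quadratic part of $F$ is $-\frac12\sum_jk_j^2(a_j^{\tr}q)^2a_j$, and the vectors $a_j$ form a basis.
\begin{itemize}
\item For an invariant pair, $F(0,u)=e_1u$ gives $e_1\in\cY$. Hence $\cX=\K^\ell$ by cyclicity, and the quadratic part then gives $\cY=\K^\ell$.
\item For an unobservable pair, $e_1^{\tr}\cX=0$. Hence $e_1^{\tr}J^iD^{-1}\cY=0$ for all $i$, and so $\cY=0$. The quadratic part then gives $a_j^{\tr}\cX=0$ for all $j$, and so $\cX=0$.
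\end{itemize}

First, take $h=s^\alpha$ with irrational $\alpha>0$, $\F=\T$ and $\K=\E$. By Theorem~\ref{thm:canon}, every realization~\eqref{eqn:sys} of the viscoelastic lattice~\eqref{eqn:toda} whose core is an $\E$-operator has $n\ge\ell$ and $\nu\ge\ell$. This holds for any choice of kernels and any number of differential states in the core. By Corollary~\ref{cor:powers}, the lattice can be lifted within its structure $\C(s^2,s^\alpha)$.

Second, consider the lattice of pure order $\alpha>0$, where $\cK_0=K$ and $h=s^\alpha$. For rational $\alpha$, it can be lifted within $\C(s^\alpha)$ by Corollary~\ref{cor:powers}. For irrational $\alpha$, the structure $\D(s^\alpha)$ has base $\D$, and the minimal core is not algebraic. By Corollary~\ref{cor:descent} and Theorem~\ref{thm:lift}(b), the lattice is not $\D(s^\alpha)$-liftable. Thus it has a quadratic-bilinear realization with its own structure if and only if $\alpha$ is rational, and adding delays does not change this.

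\section{Conclusions}\label{sec:concl}

We have shown that, among transfer functions of bounded type, all product rules come from derivatives and delays. This gives a canonical form for the memory part of a structured nonlinear system and reduces its lifting to that of the core. It also decides which structures generated by powers and delays admit lifting, and it gives the generalized transfer functions an input-output meaning.

Several questions remain open. For a system built only from derivatives and delays, the memory part is trivial, and Theorem~\ref{thm:canon} gives no information about its number of differential states. Structures such as $\C(s+e^{-s})$ satisfy neither assumption (a) nor (b) of Theorem~\ref{thm:lift}, and we do not know whether they admit lifting. The liftings in Theorem~\ref{thm:lift}(a) may be descriptor systems, and the filters in Theorem~\ref{thm:canon} need not be proper, causal or stable. Finally, all results are exact. A quantitative version of Theorem~\ref{thm:indep} would be needed to obtain lower bounds for approximate model reduction.

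\end{document}
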